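# Language Generation with Paraphrased Replay: Exact Thresholds for Model Collapse in Networks of Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Racca, Valko, and Sanyal modeled training on synthetic data by an adversary that replays a generator's outputs, and proved that every countable class remains generatable in the limit. Their theorem concerns one generator, verbatim copies, and validity. They left open what happens to breadth, and what happens when synthetic text is paraphrased or comes from other models.

We study these questions in a single game. Several deterministic generators learn one language from separate streams, and each hallucination of generator $j$ can be rewritten into $R_{ij}$ invalid examples for generator $i$. For every matrix $R$, we determine exactly which lower densities can be guaranteed on all countable classes. Densities $\alpha_i\le 1/2$ are achievable if and only if every strongly connected component of the network contains a generator $v$ with $T_v<\infty$ and $\alpha_v\le 1/(1+T_v)$, where $T_v$ is the *type reproduction number* of epidemiology. There are thus three regimes: no loss, a forced loss of breadth, and hallucination that never stops. The last two already occur for regular languages. A public log of outputs eliminates the third regime and gives the optimal common density $\min\{1/2,\,1/(1+\rho(R))\}$, where $\rho$ is the spectral radius. Verbatim replay causes no loss in any network.

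## 1 Introduction

Models trained on machine-generated text can lose the tails of their data and drift away from it. This is known as *model collapse* (Shumailov et al., 2024). Racca et al. (2026) brought the problem into the framework of *language generation in the limit* (Kleinberg and Mullainathan, 2024) by letting the adversary feed a generator its own past outputs. For countable classes, they found that replay does not prevent generation in the limit. The generator recognizes its own outputs and declines to use them as evidence.

As those authors point out, this leaves out three features of the problem. Their guarantee does not address *breadth*, although loss of diversity is a central symptom of collapse. Synthetic text is often *paraphrased*, which makes it hard to recognize. It also comes from *other models*, whose outputs the learner may never have seen.

We introduce a game with all three features. There are $k$ generators, each with its own stream. A rewrite of a valid output is a valid example and needs no special treatment. A rewrite of an invalid output may be any invalid string, and only the volume is limited: each hallucination of generator $j$ pays for $R_{ij}$ invalid examples in the stream of generator $i$. We measure breadth by lower density, whose optimal value on clean data is $1/2$ (Kleinberg and Wei, 2025, 2026).

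> **Question.** For which networks $R$ can all generators stop hallucinating, and how much of the target language can each of them cover while doing so?

We give a complete answer. Table 1 shows the symmetric case.

**Table 1.** The best density that $k\ge2$ generators can all guarantee on every countable class, when $R_{ij}=r/k$.

| Setting | $r\le1$ | $1<r<\frac{k}{k-1}$ | $r\ge\frac{k}{k-1}$ |
|---|---|---|---|
| Verbatim replay (Theorem 4.1) | $\frac12$ | $\frac12$ | $\frac12$ |
| Paraphrase, public log (Theorem 5.1) | $\frac12$ | $\frac1{1+r}$ | $\frac1{1+r}$ |
| Paraphrase, private generators (Theorem 6.1) | $\frac12$ | $\frac{k-(k-1)r}{k-(k-2)r}$ | validity is impossible |

Section 2 covers earlier work, and Section 3 defines the game and states the results. Sections 4–6 treat the three rows of the table in order. Section 7 discusses limitations and open questions. Appendix A lists the facts about nonnegative matrices that we use.

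## 2 Related Work

**Replay.** Dmitriev et al. (2026) studied a replay adversary in online learning, and Racca et al. (2026) introduced one for generation. The impossibility results of the latter concern uncountable classes, non-uniform generation, or proper generation. Li and Zhang (2026) characterized the finite classes that are properly generatable with replay. Our impossibility results concern ordinary generation in the limit on a countable class, under a stronger form of replay.

**Dense generation.** Kleinberg and Wei (2025) introduced lower density and observed that deterministic generators cannot guarantee more than $1/2$. They later attained this value (Kleinberg and Wei, 2026). Cai et al. (2026) gave a simpler proof and developed algorithms that secure density one block at a time. We also use blocks, but fix them before the game so that all generators share them. We borrow two further ideas. Intersecting surviving hypotheses as long as the intersection stays infinite appears in Charikar and Pabbaraju (2025). Answering an example from the languages that contain it appears in the memoryless generator of Kleinberg et al. (2026).

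**Contaminated streams.** Raman and Raman (2025) and Bai et al. (2026) studied finitely many invalid examples. Mehrotra et al. (2026) studied infinitely many, with and without density requirements. Those results constrain the noise independently of the generator. In our game, the noise is guaranteed to be finite only if the generators stop hallucinating, so an appeal to robustness against finite noise would be circular.

**Collapse in networks.** Wang (2026) proposed a mean-field epidemic model of synthetic data contamination, and Wei et al. (2026) studied stability and diversity in networks of self-consuming models. Our thresholds do not assume any training dynamics: they are optimal over all deterministic learning rules. The quantity $T_v$ is due to Roberts and Heesterbeek (2003), who used it to measure the effort needed to control a disease by targeting one host type. Krishna et al. (2023) showed empirically that paraphrasing evades detectors and that a database of past outputs is a useful defense.

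## 3 Setup and Results

### 3.1 Problem Setup

The domain is $\mathcal X=\mathbb N$, and $[n]=\{1,\dots,n\}$. We identify a hypothesis with its support, so a class $\mathcal H$ is a countable family of infinite subsets of $\mathcal X$. Generators are deterministic and need not be computable. Inequalities between vectors are coordinatewise.

> **Language Generation with Paraphrased Replay**
>
> **Setup.** A class $\mathcal H$, generators $1,\dots,k$, and a matrix $R\in[0,\infty)^{k\times k}$. The adversary fixes a hidden target $K\in\mathcal H$.
>
> **Game.** In each round $t=1,2,\dots$:
> 1. The adversary activates a set of generators, possibly empty. It gives each of them an example that this generator has not received before.
> 2. Each active generator outputs a string.

For $L\subseteq\mathcal X$, let $N_i^L(t)$ count the rounds up to $t$ in which generator $i$ received an example outside $L$. Let $M_i^L(t)$ count those in which it output a string outside $L$. We write $N=N^K$ and $M=M^K$. Strings outside $K$ are *invalid*, and invalid outputs are *hallucinations*.

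**Definition 3.1 (Enumerations with replay).** A play is an *$R$-enumeration* of $K$ if every generator receives every element of $K$ and
$$N(t)\le R\,M(t-1)\qquad\text{for all }t\ge 1.\tag{1}$$
A $0$-enumeration is called *clean*. A play is a *verbatim enumeration* if every generator receives every element of $K$ and every invalid example is an earlier output of some generator.

**Definition 3.2 (Success with density).** An output is *novel* if its generator has not yet received it. Let $O_i$ be the set of all outputs of generator $i$. This generator *succeeds with density* $\alpha_i$ if its output is valid and novel in all but finitely many of its active rounds, and
$$\liminf_{n\to\infty}\frac{|O_i\cap K\cap[n]|}{|K\cap[n]|}\ge\alpha_i .$$

Density $0$ is ordinary generation in the limit. Since $1/2$ cannot be exceeded even on clean data, we take $\alpha\in[0,1/2]^k$. Throughout, we write
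$$g_i=\frac{\alpha_i}{1-\alpha_i}\in[0,1],\qquad D=\operatorname{diag}(g_1,\dots,g_k).$$

A *private* generator sees its own examples and the rounds in which they arrived. With a *public log*, it also sees the past outputs of every generator. A *pooled* generator sees all the streams as well.

**Definition 3.3 (Achievability).** In each of these information models, $\alpha$ is *achievable* for $R$ if every class $\mathcal H$ admits generators that succeed with densities $\alpha$ on every $R$-enumeration of every $K\in\mathcal H$. The generators may be designed jointly, with knowledge of $\mathcal H$ and $R$.

Deleting repeated examples from a stream of Racca et al. gives a verbatim enumeration with $k=1$, which satisfies (1) with $R=1$. Our generators can therefore play their game by repeating the last output whenever an example repeats.

### 3.2 Main Definitions and Results

We start with exact copies.

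> **Contribution 1.** Under verbatim replay, any finite number of private generators can all succeed with density $1/2$ (Theorem 4.1).

For $k=1$, this answers the breadth question of Racca et al. for lower density on countable classes. With paraphrase, breadth has a cost.

> **Contribution 2.** With a public log, $\alpha$ is achievable if and only if $\rho(RD)\le1$. Pooling the streams gives nothing more (Theorem 5.1).

To state the main result, draw an arc $j\to i$ whenever $R_{ij}>0$. A *component* is a strongly connected component of this graph.

**Definition 3.4 (Type reproduction number).** Let $v$ lie in the component $C$, and let $U=C\setminus\{v\}$. Set
$$T_v=\begin{cases}R_{vv}+R_{vU}(I-R_{UU})^{-1}R_{Uv}&\text{if }\rho(R_{UU})<1,\\ \infty&\text{otherwise,}\end{cases}$$
with $T_v=R_{vv}$ when $U$ is empty.

Informally, $T_v$ counts the invalid examples that return to $v$ from one of its hallucinations, if every other generator answers each invalid example with one hallucination.

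> **Contribution 3.** For private generators, $\alpha$ is achievable if and only if every component contains a generator $v$ with $T_v<\infty$ and $\alpha_v\le1/(1+T_v)$ (Theorem 6.1).

The algorithms behind Contributions 2 and 3 also tolerate *external noise*: the right side of (1) may be increased by $b\mathbf 1$ for an unknown finite $b$. The impossibility results do not need it.

## 4 Dense Generation with Verbatim Replay

We begin with the setting in which replay is harmless. The tools developed here are used in all of our algorithms.

**Theorem 4.1 (Verbatim replay preserves breadth).** For every class $\mathcal H$ and every $k$, there are private generators that all succeed with density $1/2$ on every verbatim enumeration of every $K\in\mathcal H$.

Our generators produce two kinds of output. *Imitations* resemble the current example and provide breadth. *Fallback outputs* fill the remaining rounds.

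### 4.1 Blocks and Imitation

Write $\mathcal H=\{L_1,L_2,\dots\}$, allowing repetitions. Two strings lie in the same *$\ell$-cell* if they agree on membership in $L_1,\dots,L_\ell$. Let $f(n)$ be the largest $\ell\ge0$ such that $|L_j\cap[n]|\ge8^\ell$ for all $j\le\ell$. The function $f$ is nondecreasing and unbounded.

Let $\ell(x)$ be the largest $\ell\le f(x)$ for which the $\ell$-cell of $x$ is infinite. For fixed $\ell$, only finitely many strings lie in finite $\ell$-cells. Hence $\ell(x)\to\infty$.

Partition $\mathcal X$ into *blocks* as follows. Take the least unassigned string $x$, form a block from the $\ell(x)+1$ smallest unassigned strings of its $\ell(x)$-cell, and repeat. A set *splits* a block if it contains some but not all of its elements.

**Lemma 4.2 (Block partition).**

1. For every $m$, all but finitely many blocks have size greater than $m$ and lie within one $m$-cell. In particular, each $L\in\mathcal H$ splits finitely many blocks.
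2. For each $L\in\mathcal H$, all but $o(|L\cap[n]|)$ elements of $L\cap[n]$ lie in blocks contained in $L\cap[n]$.

*Proof.* Part 1 follows from $\ell(x)\to\infty$. For part 2, it remains to count the elements of blocks split by $[n]$. Such a block was formed in an $\ell$-cell with $\ell\le f(n)$. Once it is formed, that cell has no unassigned string in $[n]$. There is therefore at most one such block for each $\ell$ and each $\ell$-cell. Their total size is at most
$$\sum_{\ell\le f(n)}(\ell+1)2^\ell\le2\cdot4^{f(n)},$$
whereas $|L\cap[n]|\ge8^{f(n)}$ for large $n$. ∎

In a block $\{p_0<\dots<p_\ell\}$, give $p_e$ the *label* $e$ for each $e\le\sqrt\ell$. The remaining strings are *ordinary*. By Lemma 4.2, an infinite union of $m$-cells contains infinitely many blocks. It therefore contains infinitely many ordinary strings and infinitely many strings with each label.

A string is *unused* for a generator if that generator has neither received nor output it.

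> **Algorithm 1: Imitation at rate $g\in[0,1]$**
>
> On receiving an example $x$ in the block $P$:
> 1. Let $s$ be the number of examples received from $P$, including $x$. Let $z$ be the number of earlier imitations in $P$.
> 2. If $z+1\le g(s-1)$ and $P$ has an unused ordinary string, output the least one. This is an *imitation*.
> 3. Otherwise, output an unused string chosen by a *fallback rule*.

The algorithm never repeats an output, and all of its outputs are novel. The first example from each block triggers the fallback rule. The next two lemmas hold for every fallback rule.

**Lemma 4.3 (Density).** If a generator running Algorithm 1 receives every element of $K\in\mathcal H$, its output set $O$ has lower density at least $g/(1+g)$ in $K$.

*Proof.* Fix a block $P\subseteq K$. Suppose that $p$ of its ordinary strings are output at some time and $a$ are never output. We claim that $p\ge ga-3$. This is clear if $a\le1$.

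Otherwise, $P$ has an unused ordinary string until the last of these $a$ strings arrives. Before that arrival, induction on $s$, using $g\le1$, shows that $s\ge1$ examples from $P$ produce exactly $\lfloor g(s-1)\rfloor$ imitations. At least $a-1$ examples from $P$ precede that arrival, so $p\ge g(a-2)-1\ge ga-3$.

Since $p+a\ge|P|-\sqrt{|P|}-1$, we obtain
$$|O\cap P|\ge\frac{g}{1+g}|P|-\sqrt{|P|}-4 .$$
Sum over the blocks contained in $K\cap[n]$ and apply both parts of Lemma 4.2. ∎

**Lemma 4.4 (Bounded amplification).** Fix $L\in\mathcal H$ and a generator $i$ running Algorithm 1. Let $\phi_i^L(t)$ count the blocks disjoint from $L$ from which it has received an example by round $t$. The number of its imitations outside $L$ is at most
$$g\,\bigl(N_i^L(t)-\phi_i^L(t)\bigr)+c_L$$
for a constant $c_L$. Moreover, $\phi_i^L\le N_i^L$, and $\phi_i^L\to\infty$ whenever $N_i^L\to\infty$.

*Proof.* Let $c_L$ be the total size of the blocks split by $L$. At most $c_L$ imitations lie in these blocks. A block disjoint from $L$ that has supplied $s\ge1$ examples contains at most $g(s-1)$ imitations. Summing gives the bound. The remaining assertions hold because examples are distinct, blocks are finite, and $L$ splits finitely many blocks. ∎

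### 4.2 Safe Sets

Take a list $H_1,H_2,\dots$ of members of $\mathcal H$ and a set of *retired* indices that only grows with time. The *safe set* $S_t$ is built as follows. Start from $\mathcal X$. For $e=1,\dots,t$, intersect the current set with $H_e$ if $e$ is not retired and the result is infinite. In this case $e$ is *selected*. The set $S_t$ is an infinite union of $m$-cells for some $m$.

By induction on $e$, the selection status of each index is eventually constant. Call $e$ *permanent* if it is selected in all large rounds. A permanent index is never retired and satisfies $S_t\subseteq H_e$ for all large $t$.

**Lemma 4.5 (Eventual selection).** Suppose that $H_{e^\star}=K$ and $e^\star$ is never retired. Suppose also that some infinite $Y\subseteq K$ has $Y\setminus H_e$ finite for every permanent $e$. Then $e^\star$ is permanent.

*Proof.* For large $t$, all indices selected before $e^\star$ are permanent. Their hypotheses jointly contain all but finitely many elements of $Y$, so intersecting with $K$ leaves an infinite set. ∎

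*Proof of Theorem 4.1.* Each generator runs Algorithm 1 at rate $1$. It keeps its own safe set for the list $H_e=L_e$, retiring $e$ when it receives a string with label $0$ outside $L_e$. Its fallback output is an unused ordinary string of $S_t$. Lemma 4.3 gives density $1/2$, so it remains to prove validity.

No generator outputs a string with label $0$, so every example with this label is valid. These strings play the role of the protected witnesses of Racca et al. In particular, the index of $K$ is never retired. Apply Lemma 4.5 with $Y$ the set of strings of $K$ with label $0$. It follows that there are finitely many invalid fallback outputs in total.

Let $E$ be the union of the blocks that are split by $K$ or contain an invalid fallback output. This set is finite. We show by induction on time that every invalid output lies in $E$. An invalid imitation lies in the block of the example that triggered it. If that example is valid, the block is split by $K$. If it is invalid, it is an earlier invalid output, and its block lies in $E$.

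Since no generator repeats an output, each makes finitely many invalid outputs. ∎

## 5 Paraphrased Replay with a Public Log

A paraphrase can carry any label, so no string can now be trusted on sight. The generators can still reject a hypothesis by counting. If the examples outside it outnumber what their own outputs could have caused, it is not the target. Such evidence may require them to hold back outputs, which costs density.

**Theorem 5.1 (Achievable densities with a public log).** For every $R$ and every $\alpha\in[0,1/2]^k$, the following are equivalent:

1. $\alpha$ is achievable with a public log.
2. $\alpha$ is achievable by pooled generators.
3. $\rho(RD)\le1$.

In particular, the optimal density for a single generator with $R=(r)$ is $\min\{1/2,\,1/(1+r)\}$.

### 5.1 An Algorithm That Audits Its Own Outputs

List all pairs in $\mathcal H\times\mathbb N$ as $(H_e,b_e)$, $e\ge1$. Generator $i$ has *refuted* $e$ in round $t$ if $e\le t$ and
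$$N_i^{H_e}(s)>\bigl(R\,M^{H_e}(s)\bigr)_i+b_e\qquad\text{for some }s<t .$$
It can check this from its own stream and the log. It announces refutations through the labels of its outputs.

> **Algorithm 2: Audit**
>
> An index $e\ge1$ is retired once a string with label $e$ appears in the log. Let $S_t$ be the resulting safe set for the list $(H_e)$.
>
> Generator $i$ runs Algorithm 1 at rate $g_i$ with this fallback rule:
> 1. If it has refuted an index that is not retired, it takes the least such $e$ and outputs an unused string of $S_t$ with label $e$.
> 2. Otherwise, it outputs an unused ordinary string of $S_t$.

**Lemma 5.2 (Eventual validity).** Suppose that $\rho(RD)\le1$ and every generator receives every element of $K\in\mathcal H$. If there is a $b$ with $N(t)\le RM(t)+b\mathbf 1$ for all $t$, then Algorithm 2 succeeds with densities $\alpha$.

*Proof.* Lemma 4.3 gives the densities, so it suffices to show that $M$ is bounded.

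An index is eventually retired if and only if some generator refutes it. Indeed, only refuted indices are announced. Conversely, once $i$ has refuted $e$, each of its fallback outputs retires a new index at most $e$, until $e$ is retired. Every generator makes infinitely many fallback outputs, since it receives examples from infinitely many blocks.

Let $e$ be permanent and put $L=H_e$. We claim that $N^L$ and $M^L$ are bounded. All late fallback outputs lie in $L$, so Lemma 4.4 gives a constant $c$ with
$$M^L\le D\,(N^L-\phi^L)+c\mathbf 1.\tag{2}$$
Let $W$ be the set of generators $i$ with $N_i^L$ unbounded, and suppose that $W\neq\emptyset$. Put $y=(N^L-\phi^L)_W\ge0$. Since $e$ is never refuted, (2) gives a constant $c'$ with
$$y+\phi^L_W=N^L_W\le(RD)_{WW}\,y+c'\mathbf 1 .$$
Every coordinate of $\phi_W^L$ tends to infinity. In a late round, $(RD)_{WW}\,y$ therefore exceeds $y$ strictly in every coordinate. By (P2) and (P3) of Appendix A, $\rho(RD)>1$, a contradiction. Thus $N^L$ is bounded, and by (2) so is $M^L$.

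Since all of $K$ is received, the claim shows that $K\setminus H_e$ is finite for every permanent $e$. An index $e^\star$ with $H_{e^\star}=K$ and $b_{e^\star}\ge b$ is never refuted. By Lemma 4.5 with $Y=K$, it is permanent. Applying the claim to $e^\star$ shows that $M$ is bounded. ∎

### 5.2 A Matching Impossibility Result

Let $A=\{1,2,4,8,\dots\}$ and $B=\mathbb N\setminus A$. Define
$$\mathcal H^{\mathrm{hard}}=\{\mathbb N\}\cup\{A\cup F,\ B\cup F: F\subseteq\mathbb N\text{ finite}\}.$$
In binary notation, all of these languages are regular. Call a tuple of generators *$\alpha$-sound* if it succeeds with densities $\alpha$ on every clean enumeration of every member of $\mathcal H^{\mathrm{hard}}$.

A *history* is a finite sequence of rounds. An example for generator $i$ is *greedy* if it is the least element of $B$ unused for $i$ just before the round. Let $G_i$ count the greedy examples given to $i$ so far.

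Density in $\mathbb N$ forces a generator to answer greedy examples with outputs in $B$. The next lemma makes these outputs hallucinations and provides an initial supply of them. Its proof uses the locking-sequence method of Blum and Blum (1975).

**Lemma 5.3 (Seeding).** Fix $\alpha$-sound pooled generators and $\theta\in(0,1)$. There is a constant $c\ge0$ such that, for every integer $\beta\ge1$, some history $\sigma$ has the following properties. Here $F$ is the set of examples in $\sigma$, and the target is $K=A\cup F$.

- **(a)** At the end of $\sigma$, every generator has received all of $F$, and $N=0$ and $M\ge\beta\mathbf 1$.
- **(b)** In every extension of $\sigma$, all outputs after $\sigma$ are novel. Hence such an output is invalid exactly when it lies in $B$.
- **(c)** At the end of $\sigma$ and of each of its extensions, $M_i\ge\theta g_iG_i-c$ for all $i$.
- **(d)** In every extension that adds only examples from $B$, all outputs after $\sigma$ lie in $B$.

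Extensions in this lemma need not satisfy (1).

*Proof.* **Step 1: locking on $\mathbb N$.** Let $m_i$ count the rounds so far in which $i$ output an element of $B$. Call a round *bad* if it contains an output that is not novel, or if it ends with $m_i<\theta g_iG_i$ for some $i$.

We first show that a clean enumeration of $\mathbb N$ in which every $G_i\to\infty$ has finitely many bad rounds. By soundness, the number $c_0$ of outputs that are not novel is finite. Consider a round ending with $m_i<\theta g_iG_i$, so that $g_i>0$. Let $n$ be the latest greedy example of $i$, and let $p=|O_i\cap B\cap[n]|$.

Generator $i$ has already received or output every element of $B\cap[n]$, so $p\le m_i+c_0$. Its $G_i$ greedy examples lie in $[n]$, and at most $c_0$ of them lie in $O_i$, so $G_i\le n-p+c_0$. Together these inequalities give
$$p\le\frac{\theta g_i}{1+\theta g_i}\,n+2c_0 .$$
Now $n\ge G_i\to\infty$ and $|A\cap[n]|=o(n)$. Infinitely many such rounds would make the lower density of $O_i$ smaller than $\alpha_i$, contradicting soundness.

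It follows that some history $\sigma_1$ has no extension with a further bad round. Otherwise, repeat three operations forever: extend to a new bad round, give every generator a greedy example, and give every generator the least string it has not received. This produces a clean enumeration of $\mathbb N$ with every $G_i\to\infty$ and infinitely many bad rounds.

**Step 2: locking on $B$.** Extend $\sigma_1$ until all generators have received the same finite set $F_1$. There is a further extension $\sigma_2$, by examples from $B$, after which examples from $B$ can only produce outputs in $B$. Otherwise, alternate between forcing an output in $A$ and giving every generator the least element of $B$ it has not received. This is a clean enumeration of $B\cup F_1$. The forced outputs are novel, so they lie outside $B\cup F_1$, contradicting soundness.

By adding more examples from $B$, we may assume that all generators have received the same set at the end of $\sigma_2$. Let $c$ be the number of rounds in $\sigma_2$.

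**Step 3: the initial hallucinations.** Obtain $\sigma$ by adding $\beta$ rounds. In each, give all generators the same element of $B$, chosen so that no generator has received or output it before.

An output in these rounds lies in $B$. It differs from the current and earlier examples because it is novel. It differs from the later examples of $\sigma$ by their choice. It therefore lies outside $K$, which proves (a).

Step 1 gives (b), and Step 2 gives (d). Every output in $B$ after $\sigma_2$ is invalid, so $M_i\ge m_i-c\ge\theta g_iG_i-c$. This proves (c). ∎

*Proof of Theorem 5.1.* Lemma 5.2 shows that 3 implies 1, and clearly 1 implies 2. Suppose that $\rho(RD)>1$, and take any $\alpha$-sound pooled generators. We show that they fail on some $R$-enumeration.

Choose $\theta<1$ with $\lambda:=\theta\rho(DR)=\theta\rho(RD)>1$. By (P1), there is a probability vector $w$ with $\theta\,w^\top DR=\lambda w^\top$. Apply Lemma 5.3 with $\beta>(c+1)/(\lambda-1)$.

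After $\sigma$, alternate between two kinds of round. In the first, every generator gets the least element of $A$ it has not received. In the second, one generator $i$ with $N_i+1\le(RM)_i$ gets a greedy example. Throughout, $G_i\ge N_i$.

Such a generator always exists. Otherwise, (c) would give
$$M\ge\theta DN-c\mathbf 1\ge\theta DRM-(c+1)\mathbf 1 .$$
Multiplying by $w^\top$ would give $(\lambda-1)\,w^\top M\le c+1$, contradicting $M\ge\beta\mathbf 1$.

The play is thus an $R$-enumeration of $K$ with infinitely many invalid examples. By (1), some generator hallucinates infinitely often. ∎

## 6 Paraphrased Replay among Private Generators

We now remove the log and prove the main theorem.

**Theorem 6.1 (Achievable densities for private generators).** A vector $\alpha\in[0,1/2]^k$ is achievable for $R$ by private generators if and only if every component contains a generator $v$ with
$$T_v<\infty\qquad\text{and}\qquad\alpha_v\le\frac1{1+T_v}.\tag{3}$$
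Moreover, suppose that a component $C$ contains no such generator. Then for any $\alpha$-sound private generators, there is an $R$-enumeration of a member of $\mathcal H^{\mathrm{hard}}$ on which every generator in $C$ hallucinates infinitely often.

When $T_v$ is finite, the inequality in (3) says that $g_vT_v\le1$. Both directions use the following identity.

**Lemma 6.2 (Balance).** Let $v$ lie in the component $C$, with $T_v<\infty$. Put $Q=R_{CC}$ and $U=C\setminus\{v\}$. The row vector $\pi=R_{vU}(I-R_{UU})^{-1}$ is nonnegative, and for all $y\in\mathbb R^C$,
$$(Qy)_v=T_v\,y_v+\pi\,(y-Qy)_U .$$

*Proof.* Nonnegativity follows from (P4). We have $(y-Qy)_U=(I-R_{UU})y_U-R_{Uv}y_v$. Multiplying by $\pi$ gives
$$R_{vU}y_U-(T_v-R_{vv})y_v=(Qy)_v-T_vy_v. \qquad ∎$$

### 6.1 One Auditor per Component Suffices

In each component, one generator audits itself, and the others avoid amplifying the errors they receive. Lemma 6.2 then bounds the auditor's noise in terms of its own outputs, which it knows.

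*Proof of Theorem 6.1, sufficiency.* In each component, choose a generator $v$ satisfying (3). It runs Algorithm 2 alone, with the $1\times1$ matrix $(T_v)$ and with its own outputs as the log.

Every other generator $u$ runs Algorithm 1 at rate $1$. Its fallback output on an example $x$ is an unused string in the $\ell(x)$-cell of $x$. For all but finitely many $x$, either kind of output is valid exactly when $x$ is valid. Since examples are distinct, there is a constant $c$ with
$$M_u\le N_u+c.\tag{4}$$

Lemma 4.3 gives the required densities. We show that $M$ is bounded, taking the components in topological order.

Fix a component $C$, with $v,U,Q,\pi$ as in Lemma 6.2. Earlier components hallucinate finitely often. Hence, even with external noise, $N_C\le QM_C+b\mathbf 1$ at all times for some $b$. By (4), every coordinate of $(M_C-QM_C)_U$ is at most $b+c$. Lemma 6.2 gives
$$N_v\le(QM_C)_v+b\le T_vM_v+(b+c)\|\pi\|_1+b .$$
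Since $g_vT_v\le1$, Lemma 5.2 shows that $M_v$ is bounded.

Using (4) again, $N_U\le R_{UU}N_U+b'\mathbf 1$ for some $b'$. The matrix $(I-R_{UU})^{-1}$ is nonnegative, so $N_U$ is bounded. By (4), so is $M_U$. ∎

### 6.2 One Generator Must Bear the Whole Cost

The adversary will keep the generators of a component convinced that the target is essentially $B$, when it is essentially $A$. It must reveal all of $A$ to each of them, and each such example can make its recipient cautious for a very long time. The adversary therefore corrects one generator at a time. The others do not see the correction, and their hallucinations pay for convincing that generator again.

Fix a component $C$ in which no generator satisfies (3), and fix $\alpha$-sound private generators. Put $Q=R_{CC}$. In this subsection, all vectors are indexed by $C$.

Choose an integer $q\ge2$ so large that, with $\theta=1-1/q$ and $\delta_v=\theta^2g_v\le1$, every $v\in C$ satisfies
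$$T_v=\infty\qquad\text{or}\qquad\delta_vT_v>1 .$$

**Lemma 6.3 (The budget cannot run out).** There is a $\kappa\ge1$ with the following property. For all $v\in C$ and $d\ge1$, no vector $y\ge\kappa d\,\mathbf 1$ satisfies
$$(Qy)_u\le y_u+d\ \text{ for all }u\ne v,\qquad\text{and}\qquad\delta_v(Qy)_v\le y_v+d.\tag{5}$$

*Proof.* Fix $v$ and put $U=C\setminus\{v\}$. It suffices to show that any $y\ge0$ satisfying (5) has a coordinate bounded by a constant multiple of $d$.

If $T_v<\infty$, Lemma 6.2 gives $(Qy)_v\ge T_vy_v-d\|\pi\|_1$. Hence
$$(\delta_vT_v-1)\,y_v\le d\,(1+\|\pi\|_1).$$

If $T_v=\infty$, let $w\ge0$ be a left eigenvector of $R_{UU}$ for the eigenvalue $\rho(R_{UU})\ge1$, extended by $w_v=0$. Then $\eta^\top:=w^\top Q-w^\top$ is nonnegative. The support of $w$ is a nonempty proper subset of $C$. By strong connectivity, an arc $j\to i$ enters it from some $j\in C$ outside it. Thus $\eta_j\ge w_iQ_{ij}>0$, and (5) gives
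$$\eta_jy_j\le\eta^\top y\le d\,\|w\|_1. \qquad ∎$$

Take $\sigma$, $c$ and $K=A\cup F$ from Lemma 5.3, with this $\theta$ and with $\beta\ge\kappa$. After $\sigma$, we activate one generator of $C$ per round. Let $n_i$ count the examples given to $i$ after $\sigma$.

> **Feeding rule.** The $n$-th example given to $i$ after $\sigma$ is greedy unless $q$ divides $n$. If $q$ divides $n$, it is either the least element of $B$ that $i$ has not received, or the least element of $A$ that $i$ has not received. The second choice is a *correction*.

Generator $i$ is *affordable* if $n_i+1\le(QM)_i$. An extension of $\sigma$ is *admissible* if it follows the feeding rule and activates only generators that are affordable at the start of the round. Since $N_i\le n_i$, admissible histories satisfy (1). Since $G_i\ge\theta n_i$, Lemma 5.3(c) gives
$$M_i\ge\delta_in_i-c.\tag{6}$$

**Definition 6.4 (Captured generators and sealed histories).** Let $\tau$ be admissible.

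- A *quiet extension* of $\tau$ is an admissible extension, possibly $\tau$ itself, that adds no correction.
- Generator $u$ is *captured* at $\tau$ if, in every admissible extension that adds no correction for $u$, all further outputs of $u$ lie in $B$.
- The history $\tau$ is *sealed* if every generator in $C$ is captured at $\tau$, and some generator is affordable at the end of every quiet extension.

A captured generator stays captured until it is corrected. Until then, each of its outputs is a hallucination, by Lemma 5.3(b).

**Lemma 6.5 (Initial seal).** The history $\sigma$ is sealed.

*Proof.* Consider an admissible extension that does not correct $u$. Since $u$ is private, its outputs do not change if all examples given to the others after $\sigma$ are replaced by elements of $B$. Lemma 5.3(d) then shows that $u$ is captured.

In a quiet extension, therefore, $M_i\ge\beta+n_i$ for all $i$. If no generator were affordable, we would have $(QM)_i<n_i+1\le M_i+1$ for all $i$. Then $y=M$ would satisfy (5) with $d=1$, contradicting Lemma 6.3. ∎

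**Lemma 6.6 (Resealing).** Let $\tau$ be sealed and let $v\in C$. Then $\tau$ has a sealed extension in which $v$ receives a new correction and every generator in $C$ hallucinates again.

*Proof.* **Step 1: building a reserve.** Continue $\tau$ without corrections, always activating an affordable generator that has been inactive the longest. Since $\tau$ is sealed, this can go on forever. Let $W\neq\emptyset$ be the set of generators activated infinitely often. Each $j\in W$ is captured, so $M_j\to\infty$.

Suppose that there is an arc $j\to i$ with $j\in W$ and $i\in C\setminus W$. Eventually $i$ is always affordable and has been inactive longer than every member of $W$. This contradicts the activation rule. By strong connectivity, $W=C$.

Along this continuation, each difference $n_u-M_u$ is constant. Put
$$d=1+\max\Bigl\{c,\ \max_{u\in C}(n_u-M_u)\Bigr\}.$$
Follow the continuation until every generator has been active and $M\ge\kappa d\,\mathbf 1$. At the next activation of $v$ for which the feeding rule permits a correction, give one. Call the resulting history $\tau_1$.

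**Step 2: the reserve suffices.** Every $u\ne v$ is still captured. In any quiet extension of $\tau_1$, we therefore have $n_u+1\le M_u+d$ for $u\neq v$. By (6), we also have $\delta_v(n_v+1)\le M_v+d$.

If no generator were affordable, $y=M$ would satisfy (5), contradicting Lemma 6.3. It now suffices to find a quiet extension of $\tau_1$ at which $v$ is captured, since that extension is sealed.

**Step 3: capturing $v$ again.** Suppose that there is no such extension. Let $\tau'$ be any quiet extension of $\tau_1$. Since $v$ is not captured at $\tau'$, there is an admissible extension $\xi$ of $\tau'$ in which $v$ gets no new correction but makes a new output in $A$. The history $\xi$ may correct other generators.

Let $\xi'$ be the extension of $\tau'$ that has the same activation order as $\xi$ and follows the feeding rule without corrections. Generator $v$ is private, and its examples are determined by its own past examples and outputs. It thus has the same examples and outputs in $\xi$ and $\xi'$, in the same rounds.

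We check by induction on rounds that $\xi'$ is admissible. Suppose that a prefix of $\xi'$ is admissible. Each $u\ne v$ is captured, so all of its outputs in that prefix after $\tau'$ are hallucinations. Hence $M$ is at least as large as in the corresponding prefix of $\xi$, while the counts $n_i$ agree. The next activation is affordable in $\xi$, and therefore in $\xi'$.

Thus every quiet extension of $\tau_1$ has a further quiet extension in which $v$ makes a new output in $A$. Iterating gives an infinite play with infinitely many such outputs. In this play, $v$ is active infinitely often. By the feeding rule, the set of examples it receives is $B\cup F'$, where $F'\subseteq A$ is finite and was received by the end of $\tau_1$. Its later outputs in $A$ are novel, so they lie outside $B\cup F'$.

Now give every generator this stream of $v$, with the same arrival rounds. This is a clean enumeration of $B\cup F'$. Generator $v$ has the same view as before, so it hallucinates infinitely often. This contradicts soundness. ∎

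*Proof of Theorem 6.1, necessity.* Start from $\sigma$ and apply Lemma 6.6 repeatedly, cycling through the generators of $C$. Each of them hallucinates infinitely often. Each also receives infinitely many corrections, and hence all of $A$, having received $F$ during $\sigma$.

In every round after $\sigma$, also give each generator outside $C$ the least element of $A$ it has not received. This adds no invalid example and changes no view inside $C$. The play is an $R$-enumeration of $K=A\cup F$, as required. ∎

### 6.3 Consequences

**Corollary 6.7 (Three regimes).** For private generators and all countable classes:

1. All generators can guarantee density $1/2$ if and only if $\rho(R)\le1$.
2. Generation in the limit is possible if and only if every component has a generator whose removal leaves spectral radius less than $1$ in that component.
3. When generation is possible, the optimal common density is
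$$\min\Bigl\{\frac12,\ \frac1{1+T}\Bigr\},\qquad\text{where } T=\max_C\,\min_{v\in C}T_v .$$

*Proof.* Parts 2 and 3 restate Theorem 6.1. In part 1, necessity follows from Theorem 5.1.

Conversely, suppose that $\rho(R)\le1$. A singleton component has $T_v=R_{vv}\le1$. In a larger component, (P3) gives $\rho(R_{UU})<1$ and a positive vector $y$ with $Qy\le y$. Lemma 6.2 then gives $T_vy_v\le(Qy)_v\le y_v$, so $T_v\le1$. ∎

For $R_{ij}=r/k$, we have $\rho(R_{UU})=r(k-1)/k$. When this is below $1$, Definition 3.4 gives $T_v=r/(k-(k-1)r)$. This yields the last row of Table 1.

Two small networks show the effect of the log.

- Let $R=\begin{pmatrix}1&\varepsilon\\ \varepsilon&1\end{pmatrix}$. At $\varepsilon=0$, both generators attain density $1/2$. For every $\varepsilon>0$, private generators cannot guarantee even validity. With a public log, both attain $1/(2+\varepsilon)$.
- Let $R=\begin{pmatrix}0&2\\ 2&0\end{pmatrix}$. With a public log, both generators attain $1/3$. Without it, one can guarantee at most $1/5$, and the other may then keep $1/2$.

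Finally, if external noise is allowed, the same thresholds are tight for the three-hypothesis class $\{A,B,\mathbb N\}$. An $R$-enumeration of $A\cup F$ or $B\cup F$ is an $R$-enumeration of $A$ or $B$ with external noise $b=|F|$. Generators for the three hypotheses would therefore succeed on $\mathcal H^{\mathrm{hard}}$.

## 7 Discussion and Open Questions

The results separate two causes of collapse.

- *Amplification costs breadth.* When $\rho(R)>1$, generators that cover a region of the domain at the optimal rate can create all of the evidence for that region themselves. To test whether the region is real, they must produce less of it. Pooling data does not remove this cost.
- *Hidden feedback costs validity.* Hallucination can be made permanent exactly when some component can sustain it after any one of its members is removed. A public log always prevents this, even though it does not identify which examples are synthetic.

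These are worst-case statements about the model introduced here. The adversary controls timing and may rewrite a hallucination into any invalid string, although our constructions only rewrite elements of $B$ into elements of $B$. Our algorithms assume that all generators follow a common protocol and know an upper bound on $R$.

Several questions remain open. Our algorithms test whether Boolean combinations of hypotheses are infinite. This is decidable for regular languages given by automata, but we do not know whether membership queries suffice in general. The impossibility results cover deterministic generators. Randomization raises the clean optimum to $1-1/e$ against an oblivious adversary (Cai et al., 2026), and the corresponding region under paraphrased replay is unknown. It would also be useful to determine the achievable densities for an individual class, and for networks whose members learn different languages.

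## A Background on Nonnegative Matrices

We use the identity $\rho(RD)=\rho(DR)$ and the following standard facts about a nonnegative square matrix $Q$ (Horn and Johnson, 2013, Chapters 5 and 8).

- **(P1)** The spectral radius $\rho(Q)$ is an eigenvalue with nonzero nonnegative left and right eigenvectors.
- **(P2)** If $y\ge0$ is nonzero and $Qy\ge\lambda y$, then $\rho(Q)\ge\lambda$.
- **(P3)** Every principal submatrix has spectral radius at most $\rho(Q)$. If $Q$ has order at least $2$ and its graph is strongly connected, the inequality is strict for proper principal submatrices, and the eigenvectors in (P1) are positive.
- **(P4)** If $\rho(Q)<1$, then $(I-Q)^{-1}=\sum_{n\ge0}Q^n$ exists and is nonnegative.
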